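# One Projection Suffices: A Short Convergence Proof for Adaptive Away-Step Frank-Wolfe over Submodular Base Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive away-step Frank-Wolfe algorithm (A²FW) of Moondra, Mortagy and Gupta minimizes a smooth, strongly convex function over a submodular base polytope while restricting itself to ever smaller faces. Its linear convergence rests on the pyramidal width inequality, whose known proofs either recurse over faces or pass through the facial distance. We first derive this inequality directly from the definition of the width, using a single projection onto a cone. We next show that one observation about edge directions justifies both the inference of tight sets and the restriction to them. The result is a short, self-contained proof of the convergence theorem, with the same contraction factor and an explicit iteration bound.

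## 1 Introduction

Mirror descent and related methods compute a projection in every iteration. Over a submodular base polytope $B(f)$, projections are expensive while linear optimization is greedy, so Frank-Wolfe variants are natural projection subroutines. Moondra, Mortagy and Gupta [1] developed tools for detecting the inequalities that are tight at a minimizer and combined them in the algorithm A²FW.

Their development culminates in a convergence theorem [1, Theorem 9], which we take as the main result of that paper. It states that, outside of drop steps and restarts, the primal gap contracts at a rate determined by the pyramidal width of the face found so far. The proof imports its geometric core from Lacoste-Julien and Jaggi [2], and its characterization of minimizers from Gupta, Goemans and Jaillet [3]. This leads to our question:

> *Can the convergence rate of A²FW be read off directly from the definitions of pyramidal width and submodularity?*

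We show that it can, in three steps.

(i) *Pyramidal width from one projection.* The definition of the width controls only feasible directions, and the negative gradient need not be feasible. We project it onto the cone of feasible directions. The residual of this projection exposes a face to which the definition applies as it stands (Section 3). This is the main simplification.

(ii) *Tight sets from edge directions.* One lemma shows that the inferred sets are tight at the minimizer and that the iterates remain in the corresponding face (Section 4). It needs no chains or uncrossing.

(iii) *Convergence of A²FW.* One trial step size covers every step that is neither a drop step nor a restart, and a dimension count bounds the restarts (Section 5).

Appendix A proves the standard facts that we use about base polytopes and the width. Appendix B, which the main theorem does not need, gives brief proofs of three further results of [1].

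**Related work.** The pyramidal width inequality is due to Lacoste-Julien and Jaggi [2, Theorem 3]. We know of three earlier routes to it from the definition of the width.

| Proof | Ingredients |
|---|---|
| Lacoste-Julien and Jaggi [2] | A lemma placing the best-aligned feasible direction on a facet, then repeated projection onto faces of decreasing dimension |
| Peña and Rodríguez [4, Proposition 1, Theorems 1–2] | An auxiliary condition measure, LP duality with complementary slackness, and proofs that this measure equals both the facial distance and the width |
| Rinaldi and Zeffiro [5, Lemma 3.1] | Projection onto the tangent cone, a lemma on maximal feasible steps, and the facial distance identity of [4] |
| This paper | Projection onto the tangent cone |

The closest work is [5]. It contains the inequality of our Lemma 1 and uses the same projection, that is, Moreau's decomposition [6]. Our contribution is to use the face exposed by the *residual*, which removes the other ingredients. We are not aware of an earlier proof along these lines.

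The monograph [7] gives a textbook account of the width. Recent work [8, 9] uses the facial distance and relies on [4] to identify it with the width. That approach also handles other norms and localized constants, which we do not pursue. Beck and Shtern [10] prove a linear rate with a different constant.

The trial step size below is the usual short step (see [7]), and the counting of drop steps and the comparison of the two gaps follow [2]. The link between level sets of the gradient and tight sets goes back to Fujishige [11]; see also [3].

## 2 Preliminaries

**Submodular base polytopes.** Let $|E|=n$, and let $f:2^E\to\mathbb R$ be monotone and submodular with $f(\emptyset)=0$. Write $x(S)=\sum_{i\in S}x_i$ and
$$B(f)=\{x\in\mathbb R^E: x(S)\le f(S)\ \ \forall S\subseteq E,\quad x(E)=f(E)\}.$$
Monotonicity makes the constraints $x\ge0$ redundant. A set $S$ is *tight* at $x$ if $x(S)=f(S)$. For a family $\mathcal S$, let $F(\mathcal S)$ be the face on which all its members are tight. Let $D$ be the Euclidean diameter of $B(f)$; we exclude the trivial case $D=0$. We use two classical facts, both proved in Appendix A.

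* **(B1)** Every $S\subseteq E$ is tight at some point of $B(f)$ (Edmonds [12]).
* **(B2)** Every edge of $B(f)$ is parallel to a difference $\chi_i-\chi_j$ of coordinate vectors (Topkis [13]).

**Pyramidal width.** An *active set* for a point $x$ of a polytope is a set of vertices of which $x$ is a convex combination with positive weights. A face that contains $x$ contains every active set for $x$.

**Definition 1** (Restricted pyramidal width [1, 2])**.** For a face $F$ of positive dimension,
$$\rho_F=\min_{K,\,x,\,\mathcal A,\,p}\ \ \max_{v\in K,\ a\in\mathcal A}\Big\langle \frac{p}{\|p\|},\,v-a\Big\rangle ,$$
where $K$ ranges over the faces of $F$ (including $F$), $x\in K$, $\mathcal A$ is an active set for $x$, and $p\in\operatorname{cone}(K-x)\setminus\{0\}$.

For faces $F$ of $B(f)$, the definition gives $\rho_{B(f)}\le\rho_F\le D$. More generally, passing to a smaller face cannot decrease the width. The width is positive (Appendix A).

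**Smoothness and strong convexity.** Let $h$ be $\mu$-strongly convex on $B(f)$ with $L$-Lipschitz gradient, so that $\mu\le L$. Let $x^*$ be its minimizer over $B(f)$, and let $w(z)=h(z)-h(x^*)$. For $z\in B(f)$ and $r=-\nabla h(z)$, strong convexity at $x^*$ and at $z$ gives
$$\frac\mu2\|z-x^*\|^2\ \le\ w(z)\ \le\ \langle r,x^*-z\rangle-\frac\mu2\|z-x^*\|^2. \tag{1}$$

Now let $\|d\|\le D$ and $g=\langle r,d\rangle>0$. For $\gamma\ge0$ with $z+\gamma d\in B(f)$, smoothness gives
$$\frac{\mathrm d}{\mathrm d\gamma}h(z+\gamma d)\le -g+\gamma LD^2,\qquad\text{hence}\qquad w(z+\gamma d)\le w(z)-\gamma g+\frac{\gamma^2LD^2}{2}. \tag{2}$$
In particular, if the *trial step* $\bar\gamma=\min\{1,g/(LD^2)\}$ is feasible, then
$$w(z)-w(z+\bar\gamma d)\ \ge\ \frac{\bar\gamma g}{2}\ =\ \frac12\min\Big\{g,\ \frac{g^2}{LD^2}\Big\}. \tag{3}$$

## 3 The Pyramidal Width Inequality on General Polytopes

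To apply Definition 1 to an arbitrary vector $r$, we need a face on which $r$ acts like a feasible direction. One projection supplies both the direction and the face.

**Lemma 1** (Pyramidal width inequality)**.** *Let $F$ be a face of positive dimension of a polytope, and let $z\in F$ have active set $\mathcal A$. Let $p$ be the Euclidean projection of a vector $r$ onto $\operatorname{cone}(F-z)$. Then*
$$\langle r,y-z\rangle\le\langle p,y-z\rangle\quad\forall y\in F,\qquad\text{and}\qquad \max_{v\in F,\ a\in\mathcal A}\langle r,v-a\rangle\ \ge\ \rho_F\|p\|.$$

*Proof.* The cone is finitely generated, hence closed. The residual $q=r-p$ satisfies $\langle q,u-p\rangle\le0$ for all $u$ in the cone. Taking $u=0$ and $u=2p$ gives $\langle q,p\rangle=0$. Hence $\langle q,y-z\rangle\le0$ for all $y\in F$, which is the first claim. It also shows that
$$K=\{y\in F:\ \langle q,y-z\rangle=0\}$$
is a face of $F$. This face contains $z$, and therefore $\mathcal A$.

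If $p=0$, the second claim follows by taking $v=a$. Otherwise $p=\lambda(y-z)$ with $\lambda>0$ and $y\in F$, and $\langle q,p\rangle=0$ forces $y\in K$. Thus $(K,z,\mathcal A,p)$ is admissible in Definition 1. Since $\langle q,\cdot\rangle$ is constant on $K$,
$$\max_{v\in F,\,a\in\mathcal A}\langle r,v-a\rangle\ \ge\max_{v\in K,\,a\in\mathcal A}\langle r,v-a\rangle\ =\max_{v\in K,\,a\in\mathcal A}\langle p,v-a\rangle\ \ge\ \rho_F\|p\|.\qquad\square$$

Suppose now that $F$ is a face of $B(f)$ containing $z$ and $x^*$, and that $r=-\nabla h(z)$. By (1) and the first claim,
$$w(z)\le\|p\|\,\|x^*-z\|-\frac\mu2\|x^*-z\|^2\le\frac{\|p\|^2}{2\mu}.$$
The second claim then yields
$$\max_{v\in F,\ a\in\mathcal A}\langle r,v-a\rangle\ \ge\ \rho_F\sqrt{2\mu\,w(z)}. \tag{4}$$

We next show how to keep both $z$ and $x^*$ in the current face.

## 4 One Tool to Infer and Restrict

Call $S$ a *top set* of $c\in\mathbb R^E$ if $c_i>c_j$ for all $i\in S$ and $j\notin S$.

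**Lemma 2** (Top sets are tight)**.** *Let $S$ be a top set of $c$, and let $F$ be a face of $B(f)$. If $S$ is tight at some point of $F$, then it is tight at every maximizer of $\langle c,\cdot\rangle$ over $F$.*

*Proof.* It suffices to consider a maximizing vertex $v$. If $v(S)<f(S)$, then $v$ does not maximize $x(S)$ over $F$, so $x(S)$ increases along some edge of $F$ leaving $v$. By (B2), this edge has direction $\chi_i-\chi_j$ with $i\in S$ and $j\notin S$. Since $c_i>c_j$, the function $\langle c,\cdot\rangle$ also increases along it, a contradiction. $\square$

## 5 Convergence of Adaptive Away-Step Frank-Wolfe (A²FW)

We now recall the algorithm of [1], writing $F_t=F(\mathcal S_t)$.

> **Algorithm 1** (A²FW)
>
> **Input:** a family $\mathcal S_0$ of sets tight at $x^*$, a point $z_0\in F_0$ with active set $\mathcal A_0$ and weights $\lambda$, and a tolerance $\varepsilon>0$.
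>
> For $t=0,1,2,\dots$:
>
> 1. Let $r=-\nabla h(z_t)$. Find a vertex $v_t$ maximizing $\langle r,\cdot\rangle$ over $F_t$, and put $g_t^{\rm FW}=\langle r,v_t-z_t\rangle$. If $g_t^{\rm FW}<\varepsilon$, return $z_t$.
> 2. *(Infer.)* Form $\mathcal S_{t+1}$ by adding to $\mathcal S_t$ sets $S$ that satisfy $r_i-r_j>2L\sqrt{2g_t^{\rm FW}/\mu}$ for all $i\in S$, $j\notin S$.
> 3. *(Relax.)* Minimize $h$ subject to $x(S)=f(S)$ for $S\in\mathcal S_{t+1}\cup\{E\}$. If the minimizer lies in the convex hull of the vertices computed so far, return it.
> 4. *(Restart.)* If $z_t\notin F_{t+1}$, let $z_{t+1}$ be a vertex maximizing $\langle r,\cdot\rangle$ over $F_{t+1}$, and put $\mathcal A_{t+1}=\{z_{t+1}\}$.
> 5. Otherwise, let $a_t$ minimize $\langle r,\cdot\rangle$ over $\mathcal A_t$.
>    * *(FW step.)* If $\langle r,z_t-a_t\rangle\le g_t^{\rm FW}$, put $d=v_t-z_t$ and $\gamma_{\max}=1$.
>    * *(Away step.)* If not, put $d=z_t-a_t$ and $\gamma_{\max}=\lambda_{a_t}/(1-\lambda_{a_t})$.
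>
>    Let $z_{t+1}=z_t+\gamma_td$, where $\gamma_t$ minimizes $h(z_t+\gamma d)$ over $[0,\gamma_{\max}]$. Update the weights and the active set accordingly.

An away step with $\gamma_t=\gamma_{\max}$ is a *drop step*. It removes $a_t$ from the active set, while any other step adds at most one vertex.

The pseudocode in [1] leaves the update of $g_t^{\rm FW}$ implicit. We use the gap over the current face, as the proof in [1] does when comparing the two directions. Line 2 may add any of the qualifying sets, so larger inference thresholds are also covered.

**Theorem 1** (Convergence rate of A²FW; [1, Theorem 9])**.** *Let $w_t=w(z_t)$. Every step of Algorithm 1 that is neither a drop step nor a restart satisfies*
$$w_{t+1}\ \le\ \Big(1-\frac{\mu\rho_{F_{t+1}}^2}{4LD^2}\Big)w_t\ \le\ \Big(1-\frac{\mu\rho_{F_t}^2}{4LD^2}\Big)w_t. \tag{5}$$
*Moreover, with $M=\max\{LD^2,\,2w_0,\,\varepsilon\}$, the algorithm returns a point $x\in B(f)$ with $w(x)<\varepsilon$ within*
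$$|\mathcal A_0|+3n+16\,n\,\frac L\mu\Big(\frac{D}{\rho_{B(f)}}\Big)^2\ln\frac M\varepsilon \tag{6}$$
*iterations.*

The bound (6) is the $O\big(n\frac L\mu(D/\rho_{B(f)})^2\log\frac1\varepsilon\big)$ of [1], with the dependence on the initial active set and on the scale of $h$ written out.

*Proof.* **Step 1: both $x^*$ and $z_t$ lie in $F_t$.** This holds for $t=0$. Assume it holds for $t$. Then (1) gives
$$\tfrac\mu2\|z_t-x^*\|^2\le w_t\le g_t^{\rm FW}. \tag{7}$$
So $r^*=-\nabla h(x^*)$ differs from $r$ by at most $L\sqrt{2g_t^{\rm FW}/\mu}$ in each coordinate. Every set $S$ added in line 2 is therefore a top set of both $r$ and $r^*$.

By first-order optimality, $x^*$ maximizes $\langle r^*,\cdot\rangle$ over $B(f)$. Hence $S$ is tight at $x^*$, by (B1) and Lemma 2. Since $x^*\in F_t$, Lemma 2 applied to $r$ and $F_t$ shows that $S$ is tight at $v_t$ too. Thus $x^*,v_t\in F_{t+1}$.

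After a restart, $z_{t+1}\in F_{t+1}$ by construction. Otherwise $z_t\in F_{t+1}$, and so $z_{t+1}\in\operatorname{conv}(\mathcal A_t\cup\{v_t\})\subseteq F_{t+1}$. This completes the induction.

It follows that the output is accurate. A point returned in line 1 has $w_t<\varepsilon$ by (7). A point returned in line 3 lies in $B(f)$ and minimizes $h$ over a set containing $x^*$, so it equals $x^*$.

**Step 2: contraction.** Consider a step in line 5 that is not a drop step. Since $g_t^{\rm FW}>0$, we have $z_t\ne x^*$, so $F_{t+1}$ has positive dimension. The slope $g=\langle r,d\rangle$ is the larger of $\langle r,v_t-z_t\rangle$ and $\langle r,z_t-a_t\rangle$. By (7) and (4),
$$g\ge w_t\qquad\text{and}\qquad 2g\ \ge\ \langle r,v_t-a_t\rangle\ \ge\ \rho_{F_{t+1}}\sqrt{2\mu w_t}.$$

The trial step satisfies $\bar\gamma\le\gamma_{\max}$. Indeed, if $\gamma_{\max}<\bar\gamma\le1$, then the step is an away step, and by (2) the function $h(z_t+\gamma d)$ is strictly decreasing on $[0,\gamma_{\max}]$. The line search would then produce a drop step.

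The line search therefore does at least as well as the trial step, and (3) gives
$$w_t-w_{t+1}\ \ge\ \min\Big\{\frac12,\ \frac{\mu\rho_{F_{t+1}}^2}{4LD^2}\Big\}\,w_t .$$
Since $\mu\le L$ and $\rho_{F_t}\le\rho_{F_{t+1}}\le D$, this proves (5).

**Step 3: counting iterations.** Divide the run into *phases*, starting a new phase after each restart. At a restart, $F_{t+1}$ is a nonempty proper face of $F_t$. As $\dim B(f)\le n-1$, there are at most $n$ phases.

Each phase starts with primal gap at most $M/2$. For the first phase, this is the choice of $M$. At a restart,
$$\langle r,z_{t+1}-z_t\rangle\ge\langle r,x^*-z_t\rangle\ge w_t,$$
so (2) with $\gamma=1$ gives $w_{t+1}\le LD^2/2$.

On the other hand, whenever the algorithm passes line 1, applying (3) to the direction $v_t-z_t$ gives
$$w_t\ \ge\ \frac12\min\Big\{\varepsilon,\frac{\varepsilon^2}{LD^2}\Big\}\ \ge\ \frac{\varepsilon^2}{2M}.$$

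Put $\theta=\mu\rho_{B(f)}^2/(4LD^2)$. Drop steps do not increase the gap. So if a phase contains a $k$-th step of the kind covered by (5), then $\varepsilon^2/(2M)\le e^{-\theta(k-1)}M/2$. The number $k$ of such steps in a phase therefore satisfies
$$k\le1+\frac2\theta\ln\frac M\varepsilon .$$

If the phase starts with $m$ active vertices, it has at most $m-1+k$ drop steps, because the active set is never empty. Including the iteration that ends it, the phase has at most $m+2k$ iterations. We have $m=|\mathcal A_0|$ in the first phase and $m=1$ afterwards. Summing over the phases gives (6). $\square$

**Discussion.** The proof evaluates $h$ only on $B(f)$, apart from the algorithm's own Relax test. The argument in [1], following [2], compares the line search with a step that may leave the polytope, and [2] assumes smoothness on a larger set for that reason. Step 2 shows that the trial step is feasible whenever it is needed.

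## 6 Conclusion

We proved the convergence theorem for A²FW from two observations. The residual of a projection onto the feasible cone exposes the face required by the definition of pyramidal width, and top sets are tight because of the edge directions of $B(f)$. The first observation does not involve submodularity, so it also shortens the analysis of the ordinary away-step, pairwise and fully corrective methods in [2].

## A Missing proofs in Section 2

These arguments are standard and are included for completeness.

**Proof of (B1).** Order $E=\{e_1,\dots,e_n\}$ with the elements of $S$ first. Put $U_i=\{e_1,\dots,e_i\}$ and $x_{e_i}=f(U_i)-f(U_{i-1})$. Every $U_i$ is then tight, including $S$ and $E$. For any $T\subseteq E$, submodularity gives
$$x(T)\le\sum_{e_i\in T}\big(f(T\cap U_i)-f(T\cap U_{i-1})\big)=f(T),$$
so $x\in B(f)$. $\square$

**Proof of (B2).** Let $x$ lie in the relative interior of an edge with direction $d$. The multiples of $d$ are exactly the vectors $u$ with $u(T)=0$ for every $T$ tight at $x$. The tight sets are the zeros of the nonnegative submodular function $T\mapsto f(T)-x(T)$, so they are closed under union and intersection.

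Pick $i$ with $d_i\ne0$. Let $T$ be the smallest tight set containing $i$, and let $T'$ be the largest tight set avoiding $i$. Since $d(T\setminus T')=d(T)-d(T\cap T')=0$, the set $T\setminus T'$ contains some $j\ne i$. Every tight set contains both or neither of $i$ and $j$. Hence $\chi_i-\chi_j$ is a multiple of $d$. $\square$

**Positivity of the width.** Only finitely many triples $(K,\mathcal A,\operatorname{cone}(K-x))$ occur in Definition 1. For each triple, the inner maximum is continuous on the compact set of unit vectors $p$ in the cone. It is also positive there: if $p=(y-x)/\|y-x\|$ with $y\in K$, it is at least $\langle p,y-x\rangle>0$. So the minimum is attained and is positive. $\square$

## B Short proofs of further results on projections

### B.1 Cardinality-based polytopes

The following duality extends a result of Lim and Wright [14] and underlies the $O(n\log n)$ projection algorithm of [1]. The coordinate swap in the proof is the idea behind the ordering lemma of [15].

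**Proposition 1** ([1, Theorem 5])**.** *Let $f(S)=\sigma(|S|)$, with $\sigma$ concave and nondecreasing and $\sigma(0)=0$, and put $c_i=\sigma(i)-\sigma(i-1)$. Let $\phi(x)=\sum_i\psi(x_i)$, with $\psi$ strictly convex and differentiable on an open interval. For $y_1\ge\dots\ge y_n$ in that interval, put $h(x)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$, and let $h^*$ be its Fenchel conjugate. If $x^*$ minimizes $h$ over $B(f)\cap\operatorname{dom}\phi$, then*
$$h(x^*)=\max\{\langle u,c\rangle-h^*(u):\ u_1\le\dots\le u_n\}.$$
*The unique maximizer is $u^*=\nabla\phi(x^*)-\nabla\phi(y)$, which determines $x^*$.*

*Proof.* For nondecreasing $u$, the greedy algorithm [12] gives $\langle u,c\rangle=\min_{x\in B(f)}\langle u,x\rangle$. Thus
$$\langle u,c\rangle-h^*(u)\le\langle u,x^*\rangle-h^*(u)\le h(x^*).$$
The second inequality is an equality exactly when $u=\nabla h(x^*)=u^*$. Since $x^*$ minimizes $\langle u^*,\cdot\rangle$ over $B(f)$, it remains to show that $u^*$ is nondecreasing.

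Suppose $u_i^*>u_j^*$ with $i<j$. Then $\psi'(x_i^*)-\psi'(x_j^*)>\psi'(y_i)-\psi'(y_j)\ge0$, so $x_i^*>x_j^*$. Swapping these two coordinates of $x^*$ stays in $B(f)$ and lowers $\langle u^*,\cdot\rangle$, a contradiction. $\square$

### B.2 Euclidean projections on general polytopes

Let $\Pi$ denote Euclidean projection onto a polytope $\mathcal P\subseteq\mathbb R^n$.

**Proposition 2** ([1, Theorem 4])**.** *Let $x=\Pi(y)$ have minimal face $F$ and normal cone $N$. Split a vector $\epsilon=\epsilon_F+\epsilon_\perp$ into components parallel and orthogonal to $F$. Then $\Pi(y+\epsilon)\in\operatorname{relint}F$ if and only if $x+\epsilon_F\in\operatorname{relint}F$ and $y-x+\epsilon_\perp\in N$. In that case $\Pi(y+\epsilon)=x+\epsilon_F$.*

*Proof.* A point $x'\in\operatorname{relint}F$ equals $\Pi(y+\epsilon)$ if and only if
$$(x+\epsilon_F-x')+(y-x+\epsilon_\perp)\in N.$$
The first summand is parallel to $F$, while the second summand and $N$ are orthogonal to $F$. So the condition says that the first summand vanishes and the second lies in $N$. $\square$

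**Proposition 3** (implies [1, Theorem 2])**.** *If $\mathcal P$ has $m$ edges and diameter $D$, then in any ball of radius $R$, the fraction of points that do not project to a vertex is at most $mnD/(2R)$.*

*Proof.* If $\Pi(y)$ is not a vertex, its minimal face contains an edge, with unit direction $u$ say. Then $y-\Pi(y)\perp u$, so $\langle u,y\rangle$ lies in the interval $\langle u,\mathcal P\rangle$, whose length is at most $D$. All such points $y$ are therefore covered by $m$ slabs of width at most $D$.

Let $\omega_n$ be the volume of the unit ball. Each slab covers at most a fraction $D\omega_{n-1}/(R\omega_n)$ of the given ball. Finally, $\omega_n\ge2\omega_{n-1}/n$, because the unit ball contains the double cone over its equatorial section. $\square$
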